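# A short proof of the non-stationary limit of MALA with annealed proposals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Metropolis-adjusted Langevin algorithm with annealed proposals (aMALA) can be run out of stationarity with a step size of order $N^{-1/3}$ in dimension $N$. Bédard (2024) established this for targets having a density with respect to a Gaussian measure, by showing that the normalized squared norm of the chain converges to the solution of an ordinary differential equation.

We give a short, self-contained proof of that theorem, consisting of a one-step estimate followed by the inequalities of Doob and Gronwall. The proposed change in the squared norm is nearly a multiple of the log-acceptance ratio. Written in terms of that ratio, the dynamics have a Lipschitz drift and a noise of bounded variance, so no preliminary moment bound on the squared norm is required. The proof also yields a rate of convergence, and needs only one of the two original conditions on the gradient.

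**MSC2020 subject classifications:** Primary 60J22; secondary 60F17, 65C05.

**Keywords:** Markov chain Monte Carlo, Langevin proposals, fluid limit, transient phase

## 1 Introduction

Metropolis-Hastings algorithms sample from a distribution $\pi$ on $\mathbb R^N$ by drawing candidates and then accepting or rejecting them so that $\pi$ is preserved. In the Metropolis-adjusted Langevin algorithm (MALA), the candidate drawn from $x$ has distribution $\mathcal N(x+\delta\nabla\log\pi(x),2\delta I_N)$. The step size $\delta$ has to shrink as $N$ grows, and $1/\delta$ is the customary measure of the cost of the sampler.

For product targets in stationarity, this cost is $\mathcal O(N^{1/3})$ (Roberts and Rosenthal, 1998). Christensen et al. (2005) showed that it rises to $\mathcal O(N^{1/2})$ for a normal target out of stationarity, in which case the squared norm of the chain asymptotically follows an ordinary differential equation (ODE). Kuntz et al. (2018) extended this limit to non-product targets defined by a density with respect to a Gaussian measure.

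The aMALA of Boisvert-Beaudry and Bédard (2022) multiplies the gradient term by a second parameter $\gamma$. The main theorem of Bédard (2024) states that with $\gamma=1+\delta/2$, an ODE limit holds for the same non-product targets at the larger step size $\delta\propto N^{-1/3}$. Its proof occupies four supplementary appendices and is described there as relying heavily on Kuntz et al. (2018). That analysis first bounds the jumps and the moments of the chain and approximates the acceptance probability. It then uses these estimates to control the error terms in a continuous mapping argument. We know of no other proof of Bédard's theorem. The supplement was not available to us, so our comparisons are with the argument of Kuntz et al.

This paper proves the full theorem with a single lemma. Several of the ingredients are known. Separating the log-acceptance ratio into a Gaussian part and a perturbation controlled in a weaker norm is the approach of Pillai et al. (2012) and Kuntz et al. (2018). Exact formulas of the kind we use for this ratio appear in Eberle (2014, Proposition 1.3). Combining the inequalities of Doob and Gronwall is the classical route to ODE limits (Darling and Norris, 2008, §4.1). The simplification comes from two further steps: we replace the proposed increment by the log-acceptance ratio itself, and we control the Sobolev norm of the chain by the triangle inequality alone.

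We describe the setting in §2, state the results and explain the argument in §3, and close with a discussion in §4. The proof of the main theorem is in Appendix A. Appendix B proves two extensions and is not needed for the main theorem.

## 2 Framework

### 2.1 Spaces and target

Let $\mathcal H$ be a real separable Hilbert space with orthonormal basis $\{\phi_j\}_{j\ge1}$, and write $x_j=\langle x,\phi_j\rangle$. Let $\mathcal C$ be a covariance operator with $\mathcal C\phi_j=\lambda_j^2\phi_j$ and $\lambda_j>0$. For $s\in\mathbb R$, the Sobolev-like space $\mathcal H^s$ has norm $\|x\|_s^2=\sum_j j^{2s}x_j^2$. The target $\pi$ has density proportional to $e^{-\Psi}$ with respect to $\mathcal N(0,\mathcal C)$.

Let $\mathcal P^N$ be the projection onto $\mathcal X^N=\operatorname{span}\{\phi_1,\dots,\phi_N\}$. We make $\mathcal X^N$ a Euclidean space by setting

$$(x,y)=\sum_{j=1}^N\frac{x_jy_j}{\lambda_j^2},\qquad |x|^2=(x,x).$$

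This norm is written $\|\cdot\|_{\mathcal C_N}$ in Bédard (2024). The $N$-dimensional target has density

$$\pi^N(x)\propto\exp\{-|x|^2/2-\Psi(x)\},\qquad x\in\mathcal X^N .$$

We put $g(x)=\sum_{j\le N}\lambda_j^2[\nabla\Psi(x)]_j\phi_j$, so that $(g(x),v)=\langle\nabla\Psi(x),v\rangle$ for all $x,v\in\mathcal X^N$.

### 2.2 Algorithm

Let $w_1,w_2,\dots$ be independent copies of $\sum_{j\le N}\lambda_j\xi_j\phi_j$, where the $\xi_j$ are independent $\mathcal N(0,1)$ variables. Each $w_k$ is a standard normal vector in $(\mathcal X^N,|\cdot|)$. From the state $x_k^N$, the preconditioned aMALA proposes

$$y_{k+1}^N=x_k^N-\gamma\delta\{x_k^N+g(x_k^N)\}+\sqrt{2\delta}\,w_{k+1}. \tag{1}$$

The proposal density is $q^N(x,y)\propto\exp\{-|y-x+\gamma\delta(x+g(x))|^2/(4\delta)\}$. The log-acceptance ratio and the acceptance probability are

$$R_k=\log\frac{\pi^N(y_{k+1}^N)\,q^N(y_{k+1}^N,x_k^N)}{\pi^N(x_k^N)\,q^N(x_k^N,y_{k+1}^N)},\qquad \alpha_k=1\wedge e^{R_k}. \tag{2}$$

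Given the past and $w_{k+1}$, we draw $\beta_{k+1}\sim\text{Bernoulli}(\alpha_k)$ and set $x_{k+1}^N=x_k^N+\beta_{k+1}(y_{k+1}^N-x_k^N)$.

The statistic of interest is $S_k^N=|x_k^N|^2/N$. We write $S^N(t)$ for its piecewise linear interpolant, which equals $S_k^N$ at $t=kN^{-1/3}$.

### 2.3 Assumptions

Fix $s\ge0$. The assumptions of Bédard (2024) are the following.

1. There is a $\kappa>s+1/2$ such that $\lambda_jj^{\kappa}$ is bounded above and away from zero.
2. The functional $\Psi$ is defined on all of $\mathcal H^s$, with gradient $\nabla\Psi(x)\in\mathcal H^{-s}$.
3. For some constant $L$ and all $x,y\in\mathcal H^s$,

   (a) $\|\nabla\Psi(x)\|_{-s}\le L$;

   (b) $\|\nabla\Psi(x)-\nabla\Psi(y)\|_{-s}\le L\|x-y\|_s$.

We use Assumption 1 only through $\tau^2:=\sum_j j^{2s}\lambda_j^2<\infty$. For $v\in\mathcal X^N$, the definitions give

$$\|v\|_s\le\tau|v|,\qquad \mathbb E\|w_k\|_s^2\le\tau^2. \tag{3}$$

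Under Assumption 3(a), we also have, for $x,y,v\in\mathcal X^N$,

$$|(g(x),v)|\le L\|v\|_s,\qquad |\Psi(y)-\Psi(x)|\le L\|y-x\|_s,\qquad \|g(x)\|_s\le\tau|g(x)|\le L\tau^2. \tag{4}$$

The first bound is the Cauchy-Schwarz inequality and the second is the mean value theorem. The third follows from (3) on taking $v=g(x)$ in the first.

## 3 Asymptotic results out of stationarity

### 3.1 The ODE limit of aMALA

Let $\mathcal H^s_\cap$ be the set of $x\in\mathcal H^s$ for which $|\mathcal P^Nx|^2/N$ has a finite limit. The next statement is Theorem 1 of Bédard (2024), with Assumption 3(b) removed and an error bound added.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3(a) hold. Let $\delta=\ell_1^2N^{-1/3}$ and $\gamma=1+\ell_2^2N^{-1/3}$, with $\ell_1^2=2\ell_2^2>0$. Start the chain at $x_0^N=\mathcal P^Nx_0$, where $x_0\in\mathcal H^s_\cap$ is deterministic. Then the ODE*

$$S'(t)=2\ell_1^2\{1-S(t)\}\left\{1\wedge e^{\ell_1^4\ell_2^2(S(t)-1)}\right\},\qquad S(0)=\lim_{N\to\infty}S_0^N, \tag{5}$$

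*has a unique solution, which is nonnegative. For each $T>0$ there is a constant $K$ such that, for all $N$ with $\delta\le1/2$,*

$$\mathbb E\sup_{0\le t\le T}|S^N(t)-S(t)|\le K\left(|S_0^N-S(0)|+N^{-1/6}\right). \tag{6}$$

*In particular, $S^N\to S$ in probability in $C([0,T];\mathbb R)$.*

*Proof.* See Appendix A. □

The difficulty in such a result is that an increment of $S^N_k$ is the product of two dependent quantities: the proposed change, which is unbounded, and the acceptance indicator. Approximating them separately produces products of errors, and hence a need for higher moments.

Here, however, the proposed change is nearly a constant multiple of $R_k$. It is therefore enough to study

$$\beta_{k+1}R_k=h(R_k)+(\beta_{k+1}-\alpha_k)R_k,\qquad h(z):=z(1\wedge e^z). \tag{7}$$

The function $h$ is 1-Lipschitz, so an $L^1$ approximation of $R_k$ identifies the drift. The last term has conditional variance at most 1 whatever the state of the chain, because the decision is certain when $R_k\ge0$ and nearly certain when $R_k$ is very negative.

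### 3.2 Unbounded gradients and the usual MALA

Kuntz et al. (2018, Remarks 1.1 and 2.2) assume a bounded gradient to keep their moment estimates manageable, and ask whether this assumption can be removed. For the ODE limit it can, for both samplers.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, together with either 3(a) or 3(b).*

1. *The conclusions of Theorem 1 hold for aMALA.*
2. *They also hold for MALA, with $\gamma=1$, $\delta=\ell_1^2N^{-1/2}$ and interpolation times $kN^{-1/2}$, after replacing $\ell_1^4\ell_2^2$ by $\ell_1^4/2$ in (5) and $N^{-1/6}$ by $N^{-1/4}$ in (6).*

*Proof.* See Appendix B. □

Assumption 3(b) alone does not guarantee that $\pi^N$ can be normalized. The chain is defined by (1) and (2) in any case, and the proof does not use normalizability.

## 4 Discussion

The proof of Theorem 1 uses no tightness or continuous mapping argument, and no moments of $S_k^N$ or $\|x_k^N\|_s$ beyond the first. The first moment of $S_k^N$ is absorbed in the final Gronwall step. For $\|x_k^N\|_s$, a bound that diverges like $\delta^{-1/2}$ suffices, since this norm enters the acceptance ratio multiplied by $\delta$. The role of the tuning condition $\ell_1^2=2\ell_2^2$ is visible in (12) below, where it cancels the term of order $\delta$ in a single coefficient.

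Convergence in probability extends to any random $x_0\in\mathcal H^s_\cap$ that is independent of the noise in the algorithm, by conditioning on $x_0$ and using bounded convergence. We have not considered the stationary results of Bédard (2024), nor the diffusion limit of the whole chain obtained for MALA by Kuntz et al. (2018).

## Appendix A. Proof of Theorem 1

The tuning gives $\gamma=1+\delta/2$ and $c:=\ell_1^4\ell_2^2=N\delta^3/2$. Let $n=\lceil TN^{1/3}\rceil$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $T,\ell_1,\tau,L,\|x_0\|_s$ and $S(0)$. With $\delta\le1/2$, we have

$$0<\gamma\delta<1,\qquad n\delta\lesssim1,\qquad N\delta^2\gtrsim1 .$$

Rescale the statistic and its proposed change by setting

$$Z_k=c\,(S_k^N-1),\qquad D_k=\frac{c}{2\delta N}\left(|x_k^N|^2-|y_{k+1}^N|^2\right).$$

Then, exactly,

$$Z_{k+1}=Z_k-2\delta\,\beta_{k+1}D_k. \tag{8}$$

### A.1 One step of the chain

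**Lemma 1.** *For $0\le k<n$,*

$$\mathbb E|D_k-Z_k|+\mathbb E|R_k-D_k|\lesssim\sqrt\delta\,(1+\mathbb E|Z_k|).$$

*Proof.* Write $x,y,w$ for $x_k^N,y_{k+1}^N,w_{k+1}$.

*The first term.* We have $y=m+\sqrt{2\delta}\,w$, where $m=(1-\gamma\delta)x-\gamma\delta g(x)$. Since $|g(x)|\lesssim1$ and $\delta|x|\le1+\delta^2|x|^2$,

$$|m|^2=(1-2\delta)|x|^2+O(1+\delta^2|x|^2).$$

Expanding $|y|^2$ therefore gives

$$\begin{aligned}\frac{2\delta N}{c}(Z_k-D_k)&=|y|^2-(1-2\delta)|x|^2-2\delta N\\&=O(1+\delta^2|x|^2)+2\sqrt{2\delta}\,(m,w)+2\delta(|w|^2-N).\end{aligned} \tag{9}$$

Given $x$, the variables $(m,w)$ and $|w|^2-N$ are centred, with standard deviations $|m|$ and $\sqrt{2N}$. Moreover $|x|^2=NS_k^N$ and $|m|\lesssim1+|x|\lesssim\sqrt N(1+S_k^N)$. Using $N\delta^2\gtrsim1$, we obtain

$$\mathbb E|D_k-Z_k|\lesssim\left(\frac1{\delta N}+\delta+\frac1{\sqrt{\delta N}}\right)(1+\mathbb ES_k^N)\lesssim\sqrt\delta\,(1+\mathbb E|Z_k|). \tag{10}$$

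*The second term.* Put $G(x)=x+g(x)$. Expanding the squares in (2) gives

$$R_k=\frac{|x|^2-|y|^2}{2}+\Psi(x)-\Psi(y)+\frac\gamma2\big(y-x,G(x)+G(y)\big)+\frac{\gamma^2\delta}{4}\left(|G(x)|^2-|G(y)|^2\right).$$

Thus $R_k=\theta\,(|x|^2-|y|^2)+r$, where $r$ collects the terms involving $\Psi$ or $g$:

$$r=\Psi(x)-\Psi(y)+\frac\gamma2\big(y-x,g(x)+g(y)\big)+\frac{\gamma^2\delta}{4}\Big\{\big(2x+g(x),g(x)\big)-\big(2y+g(y),g(y)\big)\Big\}. \tag{11}$$

Since $\gamma=1+\delta/2$, the coefficient is

$$\theta=\frac{1-\gamma}{2}+\frac{\gamma^2\delta}{4}=\frac{\delta^2}{4}\Big(1+\frac\delta4\Big)=\frac{c}{2\delta N}\Big(1+\frac\delta4\Big). \tag{12}$$

Hence $R_k-D_k=\delta D_k/4+r$. By (10), $\mathbb E|D_k|\lesssim1+\mathbb E|Z_k|$, so it remains to show that $\mathbb E|r|\lesssim\sqrt\delta$.

Applying (4) to each term of (11), and then using (1), we get

$$|r|\lesssim\|y-x\|_s+\delta(1+\|x\|_s+\|y\|_s)\lesssim\delta(1+\|x\|_s)+\sqrt\delta\,\|w\|_s. \tag{13}$$

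Because $0<1-\gamma\delta<1$, every step of the chain, whether accepted or rejected, satisfies

$$\|x_{j+1}^N\|_s\le\|x_j^N\|_s+\gamma\delta L\tau^2+\sqrt{2\delta}\,\|w_{j+1}\|_s .$$

Summing over $j<k$ and using (3) gives $\mathbb E\|x\|_s\lesssim1+n\sqrt\delta\lesssim\delta^{-1/2}$. Then (13) yields $\mathbb E|r|\lesssim\sqrt\delta$. □

### A.2 Comparison with the ODE

*The limit.* In the variable $z(t)=c\{S(t)-1\}$, equation (5) reads $z'=-2\ell_1^2h(z)$, with $h$ as in (7). This function is continuous, with derivative $1$ for $z>0$ and $(1+z)e^z\in[-e^{-2},1]$ for $z<0$. It is therefore 1-Lipschitz, and the ODE has a unique global solution. Since $h(z)$ has the sign of $z$, the solution moves monotonically towards the equilibrium $0$ without crossing it. Thus $S(t)$ stays between $S(0)$ and $1$, and $z$ and $z'$ are bounded. With $z_k=z(kN^{-1/3})$, integration over one time step gives

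$$z_{k+1}=z_k-2\delta h(z_k)+O(\delta^2). \tag{14}$$

*The noise.* Let $W_k=(\beta_{k+1}-\alpha_k)R_k$. Given $w_1,\dots,w_{k+1}$ and $\beta_1,\dots,\beta_k$, this variable is centred with variance $R_k^2\alpha_k(1-\alpha_k)$. The variance is zero if $R_k\ge0$, and at most $R_k^2e^{R_k}\le4e^{-2}<1$ otherwise. The $W_k$ are therefore martingale differences, and Doob's $L^2$ inequality gives

$$\mathbb E\max_{k\le n}\Big|\sum_{j<k}W_j\Big|\le2\sqrt n\lesssim\delta^{-1/2}. \tag{15}$$

*The error.* Let $e_k=Z_k-z_k$. Subtracting (14) from (8) and using (7),

$$e_{k+1}-e_k=-2\delta W_k-2\delta\big\{\beta_{k+1}(D_k-R_k)+h(R_k)-h(z_k)\big\}+O(\delta^2). \tag{16}$$

As $h$ is 1-Lipschitz, the term in braces is at most $2|R_k-D_k|+|D_k-Z_k|+|e_k|$ in absolute value. Put $u_k=\mathbb E\max_{j\le k}|e_j|$. Since $\mathbb E|Z_k|\le|z(0)|+u_k$, Lemma 1 shows that this bound has expectation $O(\sqrt\delta+u_k)$.

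Summing (16), and using (15) and $n\delta\lesssim1$, we find a constant $K_1$ such that

$$u_k\le|e_0|+K_1\sqrt\delta+K_1\delta\sum_{j<k}u_j,\qquad 0\le k\le n .$$

By induction, $u_k\le(|e_0|+K_1\sqrt\delta)(1+K_1\delta)^k$. In particular each $u_k$ is finite, and $u_n\lesssim|e_0|+\sqrt\delta$.

Between consecutive grid points, $S^N$ is linear and $z$ varies by $O(\delta)$. Hence

$$c\,\mathbb E\sup_{t\le T}|S^N(t)-S(t)|\le u_n+O(\delta)\lesssim|S_0^N-S(0)|+\sqrt\delta ,$$

which is (6). Convergence in probability follows from Markov's inequality. □

## Appendix B. Proof of Theorem 2

*Part 1.* Section A.2 uses the assumptions on $\Psi$ only through Lemma 1, so it suffices to prove that lemma under 3(b). We keep its notation and allow constants to depend also on $\|\nabla\Psi(0)\|_{-s}$. The argument for (4) now gives

$$|(g(x),v)|\lesssim(1+\|x\|_s)\|v\|_s,\qquad |(g(x)-g(y),v)|\lesssim\|x-y\|_s\|v\|_s,$$

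and $\|g(x)\|_s\lesssim|g(x)|\lesssim1+\|x\|_s$. By (1),

$$\|y-x\|_s\lesssim\rho:=\delta(1+\|x\|_s)+\sqrt\delta\,\|w\|_s .$$

Let $a_k=(\mathbb E\|x_k^N\|_s^2)^{1/2}$. Minkowski's inequality gives $a_{k+1}\le(1+K_2\delta)a_k+K_2\sqrt\delta$ for some constant $K_2$. Hence $a_k\lesssim\delta^{-1/2}$ for $k\le n$, and $\mathbb E\rho^2\lesssim\delta$.

In (9), the terms of $|m|^2$ involving $g$ are now $O(\delta(1+\|x\|_s)^2)$, which has expectation $O(1)$. The bound $|m|\lesssim1+|x|$ still holds, by (3). Thus (10) is unchanged.

For the remainder, rearrange (11) as

$$\begin{aligned}r={}&\int_0^1\Big(y-x,\ \frac{g(x)+g(y)}2-g\big(x+t(y-x)\big)\Big)\,\mathrm dt+\frac{\gamma-1}{2}\big(y-x,g(x)+g(y)\big)\\&-\frac{\gamma^2\delta}{4}\Big\{2\big(y-x,g(y)\big)+\big(2x+g(x)+g(y),\,g(y)-g(x)\big)\Big\}.\end{aligned}$$

The bounds on $g$ give

$$|r|\lesssim\|y-x\|_s^2+\delta(1+\|x\|_s+\|y\|_s)\|y-x\|_s\lesssim\rho^2 .$$

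So $\mathbb E|r|\lesssim\delta$, and Lemma 1 follows as before.

*Part 2.* The preceding arguments use only the following properties of the tuning: $c$ is a positive constant, the interpolation step is $\delta/\ell_1^2$, and

$$0\le\gamma-1\le\delta/2,\qquad N\delta^2\gtrsim1,\qquad \theta=\frac{c}{2\delta N}\{1+O(\delta)\}.$$

For MALA, take $c=N\delta^2/2=\ell_1^4/2$ and $n=\lceil TN^{1/2}\rceil$. Then $\theta=\delta/4=c/(2\delta N)$, and all of these properties hold. The resulting error term is $\sqrt\delta\lesssim N^{-1/4}$. □
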